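# How Bad Can the Greedy Policy Be in a Hidden Markov Model with Multiple Observation Processes?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov chain is watched through one of several observation processes at a time, with the aim of keeping the long-run entropy of the information state small. The greedy policy looks only one step ahead. We prove that for two-state chains its entropy is within an absolute constant factor of the optimum, whatever the observation processes. As the optimal entropy tends to zero, the worst factor tends to exactly $2$ over chains with non-negative autocorrelation, and to exactly $1+2/\sqrt3$ over all two-state chains. With three states the factor is unbounded.

## 1 Introduction

Zhao [11] studied hidden Markov models in which a policy selects one observation process at each time, and ranked policies by the limiting expected entropy of the information state. In a special case with two states and two observation processes, he tested the greedy policy at 152000 parameter values. Its entropy never exceeded that of the best policy found by more than 5.15%.

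We ask how large the ratio of greedy to optimal entropy can be when the chain and the observation processes are arbitrary. We show the following.

- For two-state chains, the ratio is bounded by an absolute constant (Theorem 2.12).
- As the optimal entropy tends to zero, the ratio is at most $2+o(1)$ if the autocorrelation is non-negative, and at most $1+2/\sqrt3+o(1)$ in general. These bounds are uniform over all two-state models (Theorem 2.12).
- Both constants are best possible, and the factor $2$ is approached within Zhao's special case (Theorems 3.2 and 3.3).
- For three-state chains, the ratio is unbounded (Theorem 3.4).

### 1.1 Motivation

Finding an optimal policy means solving a control problem on a continuum of information states, whereas the greedy policy needs one entropy calculation per observation process. It is therefore useful to know what can be lost by using it. A parameter grid cannot settle this, since it omits very persistent chains and very accurate observations.

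The factor $2$ has a simple heuristic explanation. After an unlikely transition, the true state has a large surprisal $L$. Suppose that the best observation reduces this by $F$ on average. It may do so by subtracting $F$ for certain, or by removing all of $L$ with probability $F/L$. These look the same one step ahead. Under repetition, however, the first gives linear decay with total cost about $L^2/2F$, and the second gives geometric decay with total cost about $L^2/F$. Our proof shows that with two states, to leading order, no policy beats linear decay and the greedy policy achieves at least geometric decay.

### 1.2 Past Work

The closest work is [11], whose evidence on the performance of the greedy policy is numerical. Rezaeian [8] had earlier posed entropy minimisation as an average-cost Markov decision problem. When one sensor Blackwell-dominates another, a myopic policy bounds the optimal choice of sensor; see Krishnamurthy [5]. We assume no such ordering. Zhao's special case also arises in searching for a moving target, with a different cost. Threshold policies were proved optimal there for some parameters by MacPhee and Jordan [7], and for the rest by Li [6].

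The standard guarantees for greedy sensing concern information gained. Krause and Guestrin [4] and Williams, Fisher and Willsky [9] compare with open-loop selections. Chen, Hassani, Karbasi and Krause [1] compare with adaptive policies for a static state. Gaining a fixed fraction of the optimal information does not bound the ratio of the entropies that remain. Indeed, Ye, Woodford, Roy and Sundaram [10] show that greedily choosing a fixed set of sensors for a Kalman filter can leave an arbitrarily large multiple of the optimal error.

Two ideas behind our argument are older. Comparing the areas under decay curves is the basis of the factor $4$ of Feige, Lovász and Tetali [2] for min-sum set cover. Charging the loss of a filter to its recovery from each rare transition appears in work of Khasminskii and Zeitouni [3], for a single fixed sensor. We use no theorem from these papers.

## 2 Analytic Results

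### 2.1 Definitions

**Definition 2.1.** A **model** consists of a stationary finite Markov chain $(X_t)$, with strictly positive transition matrix $T$ and invariant distribution $\pi$, and finitely many observation processes, which we call **sensors**. Sensor $i$ is a finite stochastic matrix $M^{(i)}$. At each time $t\ge1$, a **policy** uses the past observations to select a sensor, and an observation is drawn from row $X_t$ of its matrix.

The **information state** $Z_t$ is the posterior distribution of $X_t$, with $Z_0=\pi$. The **predicted state** is $P_t=Z_{t-1}T$.

We write $H$ for entropy in nats, and $H(x)$ for the entropy of $(x,1-x)$.

**Definition 2.2.** A policy is **greedy** if it always selects a sensor minimising the conditional expectation of $H(Z_t)$ given the past. Ties may be broken arbitrarily. Put
$$H^*=\inf_{\text{policies}}\ \liminf_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E H(Z_t),\qquad H^{\rm g}=\sup_{\text{greedy policies}}\ \limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E H(Z_t).$$

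The averages converge to the limiting expected entropy of [11] whenever that exists.

We compare an arbitrary policy, whose lower limit above is $h$, with a greedy policy, whose upper limit is $G$. For a bounded process $\xi_t$, let $\langle\xi\rangle$ be the limit of $n^{-1}\sum_{t\le n}\mathbb E\xi_t$ under the first policy, along a free ultrafilter chosen so that $\langle H(Z)\rangle=h$. Define $\langle\xi\rangle_{\rm g}$ likewise, so that $\langle H(Z)\rangle_{\rm g}=G$. These averages are linear, positive and invariant under time shifts, and both give $Z$ and $P$ the mean $\pi$. We abbreviate $\langle\xi\mathbf 1_A\rangle$ to $\langle\xi;A\rangle$.

Until Section 3.4 the states are $0$ and $1$. Put $a=T_{00}$ and $b=T_{11}$, so that the autocorrelation is $\lambda=a+b-1$.

**Definition 2.3.** The **usual predecessor** of state $k$ is $k'=k$ if $\lambda\ge0$, and $k'=1-k$ if $\lambda<0$. A transition from $1-k'$ to $k$ is a **slip**. Put
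$$\varepsilon_k=\min_jT_{jk},\qquad \kappa_k=\varepsilon_{1-k},\qquad \varphi_k=\varepsilon_k\pi_{1-k'},\qquad\varphi=\varphi_0+\varphi_1 .$$

Thus $\varphi_k$ is the frequency of slips into $k$. We have $\varepsilon_0+\varepsilon_1=1-|\lambda|$ and $\kappa_k\pi_{k'}=\varphi_{1-k}$. With $\zeta=Z_{t-1}(k')$,
$$P_t(k)=(1-\kappa_k)\zeta+\varepsilon_k(1-\zeta)=\varepsilon_k+|\lambda|\zeta .\tag{2.1}$$
If $\lambda\ge0$ then $\varphi_0=\varphi_1$. If $\lambda<-1/2$ then $\pi_0,\pi_1\ge1/3$.

### 2.2 A Single Observation

Fix a state $k$ and a sensor $i$. Let $x\in(0,1)$ be the probability of $k$ before the observation, let $x^+$ be its probability afterwards, and write $\ell=\log(1/x)$. Let $\mathbb E_k$ denote expectation given that the state is $k$. By Bayes' rule,
$$\mathbb E[x^+\psi(x^+)]=x\,\mathbb E_k\psi(x^+).$$

We use two standard facts about a concave function $\psi$ on $[0,1]$. First, $\mathbb E\psi(x^+)$ is concave in $x$, being a sum of perspectives of $\psi$ composed with affine maps. Second, if $\psi\ge0$, then $\psi(x)/x$ is non-increasing and $\psi(x)/(1-x)$ is non-decreasing.

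Let $\Gamma(P)$ be the least expected entropy after one observation from the prior $P$. We write it as $\Gamma_k(x)$ when $x=P(k)$. It is concave, and $0\le\Gamma\le H$. Let $T_j$ denote row $j$ of $T$.

**Lemma 2.4.** *Put $\underline h=\sum_j\pi_j\Gamma(T_j)$. Then $h\ge\underline h$ and $G\le\underline h/(1-|\lambda|)$.*

*Proof.* By concavity, $h\ge\langle\Gamma(P)\rangle\ge\underline h$ and $G=\langle\Gamma(P)\rangle_{\rm g}\le\Gamma(\pi)$. A two-state chain is reversible, so $\min_kT_{jk}/\pi_k=\varepsilon_j/\pi_j$. Hence $T_j$ is a mixture giving weight $\varepsilon_j/\pi_j$ to $\pi$, and so $\pi_j\Gamma(T_j)\ge\varepsilon_j\Gamma(\pi)$. Summing over $j$ completes the proof. ∎

**Definition 2.5.** Let $\mathcal I_i(x)=H(x)-\mathbb EH(x^+)$. The **gain functions** are $f_{k,i}(\ell)=\mathcal I_i(x)/x$ and $f_k=\max_if_{k,i}$.

A greedy policy attains this maximum for both states at once.

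**Lemma 2.6.** *The function $f_k(\ell)$ is non-decreasing, and $f_k(\ell)/\ell$ is non-increasing. Moreover, $D(x)=\mathbb E_k\log(x^+/x)$ satisfies*
$$\frac{\ell-1+x}{\ell}\,f_{k,i}(\ell)\le D(x)\le f_{k,i}(\ell).$$

*Proof.* Let $M_0,M_1$ be the rows of the sensor, and let $m_x=xM_k+(1-x)M_{1-k}$. Then $D(x)$ is the relative entropy of $M_k$ with respect to $m_x$. Let $\bar D(x)$ be that of $M_{1-k}$. We have $\mathcal I_i=xD+(1-x)\bar D$ and $\mathcal I_i'=D-\bar D$, whence
$$f_{k,i}'(\ell)=\bar D(x)/x,\qquad D=f_{k,i}-(1-x)f_{k,i}' .$$
The function $\bar D$ is non-negative and convex, with $\bar D(0+)=0$. So $\bar D(x)/x$ is non-decreasing in $x$, and $f_{k,i}$ is concave in $\ell$. Since $f_{k,i}(0+)=0$, it follows that $0\le f_{k,i}'\le f_{k,i}/\ell$. This gives the bounds on $D$ and both monotonicity properties, which pass to the maximum over $i$. ∎

**Definition 2.7.** For $0<c<1$, the **truncated surprisal** is
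$$s_c(x)=\int_x^1\frac{(w-c)_+}{w^2}\,dw .$$

It equals $\ell-c(1-x)/x$ for $x\ge c$, and is constant on $[0,c]$. It is non-increasing, with $|s_c'(x)|\le1/x$ and $0\le s_c(x)\le\log(1/\max\{x,c\})$. We also have
$$x\ell\le xs_c(x)+c(1-x),\tag{2.2}$$
$$xs_c(x)\le(x-c)_+(\ell-1+x)+x(1-x)+c\log(1/c)\,(1-x).\tag{2.3}$$
For $x\ge c$, (2.2) is an equality, and (2.3) follows from $\ell\le(1-x)(\ell+1)$. For $x<c$, they follow from $x\log(c/x)\le c-x$ and $c\log(1/c)\le1-c$ respectively.

**Lemma 2.8.** *Let $\Delta(x)=s_c(x)-\mathbb E_ks_c(x^+)$. For every sensor and every $x$,*
$$0\le\Delta(x)\le f_k(\log(1/c)).$$
*For a sensor that is greedy at $x$,*
$$x\Delta(x)\ge(x-c)_+(\ell-1+x)\,f_k(\ell)/\ell .$$

*Proof.* Put $\gamma_x(w)=\mathbb E(x^+-w)_+-(x-w)_+$, which is non-negative. The functions $ws_c(w)$ and $w\log(1/w)$ have second derivatives $-\mathbf 1_{\{w>c\}}/w$ and $-1/w$. Since $\mathbb Ex^+=x$, Taylor's formula gives
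$$x\Delta(x)=\int_c^1\frac{\gamma_x(w)}w\,dw,\qquad xD(x)=\int_0^1\frac{\gamma_x(w)}w\,dw .$$
Thus $0\le\Delta\le D$, and Lemma 2.6 gives the upper bound for $x\ge c$. For $x\le c\le w$, the quantity
$$\gamma_x(w)/x=\sum_y\big(M_k(y)-w\,m_x(y)/x\big)_+$$
is non-decreasing in $x$. Hence $\Delta(x)\le\Delta(c)$ for $x\le c$.

For $w\le x$ we have $\gamma_x(w)=\mathbb E(w-x^+)_+$, which is convex in $w$ and vanishes at $0$. So $\gamma_x(w)/w$ is non-decreasing on $(0,x]$. If $x\ge c$, the interval $(0,c)$ therefore carries at most a fraction $c/x$ of the second integral. This gives $\Delta\ge(1-c/x)D$, and Lemma 2.6 gives the last claim. ∎

### 2.3 Fast Recovery

In this section and the next, we fix a sequence of two-state models, each with an arbitrary policy and a greedy policy, such that $0<h\to0$. The chain, the sensors and their alphabets may all vary. Asymptotic notation refers to this sequence.

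Our aim is to bound $\limsup G/h$, so we may pass to subsequences freely. Lemma 2.4 gives $G\le2h$ when $|\lambda|\le1/2$. We therefore assume that $|\lambda|>1/2$, that $\lambda$ has constant sign, and that either $h=O(\varphi)$ or $\varphi=o(h)$. We begin with the first case, where the average cost of a slip is bounded.

**Proposition 2.9.** *If $h=O(\varphi)$, then $G\le(2+o(1))h$.*

*Proof.* Label the states so that $\varphi_0\ge\varphi_1$, with $\pi_1\ge1/2$ if $\lambda>0$. Then $\varepsilon_0\le3\varphi_0$, and $h\le K\varphi_0$ for a constant $K$. The function $\beta(x)=\Gamma_0(x)/x$ is non-increasing, and Lemma 2.4 gives $\beta(\varepsilon_0)\le h/\varphi_0\le K$.

We claim that for each fixed $\eta>0$, $\beta(x)\to0$ uniformly over $x\ge\max\{\eta,\varepsilon_0\}$. This is clear if $\varphi_0$ is bounded below, so suppose $\varphi_0\to0$, whence $\varepsilon_0\to0$. Take a sensor attaining $\Gamma_0(\varepsilon_0)$, and let $B=\{y:M_1(y)>\sqrt{\varepsilon_0}\,M_0(y)\}$. Then
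$$M_1(B^c)\le\sqrt{\varepsilon_0},\qquad M_0(B)\log\frac{1-\varepsilon_0}{\sqrt{\varepsilon_0}}\le\beta(\varepsilon_0)\le K .$$
So testing whether the observation lies in $B$ identifies the state with error probability $o(1)$, under every prior. By Fano's inequality $\sup\Gamma\to0$, which proves the claim.

Now put $J(Z)=\Gamma(ZT)-\sum_jZ(j)\Gamma(T_j)$, so that $G=\underline h+\langle J(Z)\rangle_{\rm g}$. With $\zeta=Z(0')$ and $x=(ZT)(0)$, equation (2.1) gives
$$J\le x\beta(x)-(1-\zeta)\varepsilon_0\beta(\varepsilon_0)\le\zeta\beta(x).\tag{2.4}$$
If $x\ge\zeta$, this gives $J\le\zeta H(x)/x\le H(\zeta)$. If $x<\zeta$, the same argument applies with the states exchanged. So $J\le H$ everywhere.

Furthermore, $J=o(H)$ uniformly on $\{\zeta\le1-\eta\}$, for each fixed $\eta>0$. Indeed, for small $\zeta$, (2.4) gives $J/H\le K/\log(1/\zeta)$. For $\zeta$ bounded below the claim applies, because $x\ge\zeta/2$.

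If also $h=O(\varphi_1)$, then (2.4) with the states exchanged gives $J=O(1-\zeta)$. Then $J=o(H)$ uniformly on the whole interval, and $G\le h+o(G)$.

Otherwise we may assume $\varphi_1=o(h)$. Then $\lambda<0$ and $\zeta=Z(1)$. Let $E_t=\{Z_{t-1}(1)\le1/2\}$. Since $J(Z_{t-1})=o(H(Z_{t-1}))$ on $E_t$,
$$\langle H(Z_t);E_t\rangle_{\rm g}=\langle\Gamma(P_t);E_t\rangle_{\rm g}\le\underline h+o(G).$$
On $E_t^c$ we have $P_t(1)\le\varepsilon_1+Z_{t-1}(0)\le3\varphi_1+H(Z_{t-1})$. So for $\eta<1/2$,
$$\langle H(Z_t);E_t^c,\ Z_t(1)>1-\eta\rangle_{\rm g}\le2H(\eta)\langle Z_t(1);E_t^c\rangle_{\rm g}\le2H(\eta)(3\varphi_1+G).$$
Therefore
$$G\le\underline h+o(G)+\langle H(Z);Z(1)>1-\eta\rangle_{\rm g}\le2h+o(G)+2H(\eta)(3\varphi_1+G).$$
Since $\eta$ is arbitrary, the result follows. ∎

### 2.4 Slow Recovery

Now assume $\varphi=o(h)$. Put $\theta_k=h/\pi_{1-k}$ if $\lambda>0$, and $\theta_k=h$ if $\lambda<0$. In both cases
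$$\theta_{k'}=\theta_k,\qquad\theta_k\pi_{1-k}\le h\le3\theta_k\pi_{1-k'},\qquad\varepsilon_k=o(\theta_k).\tag{2.5}$$
Call state $k$ **active** if $\theta_k\to0$. At least one state is active, and both are if $\lambda<0$. After passing to a subsequence, an inactive state $k$ has $\pi_{1-k}=O(h)$.

For active $k$, define
$$c_k=\frac{\theta_k}{(\log\theta_k)^2},\qquad L_k=\log\frac1{\max\{c_k,\varepsilon_k\}},\qquad u_k=\min\Big\{1,\frac{f_k(L_k)}{L_k}\Big\},\qquad N_k=\varphi_kL_k(1-u_k).$$
Then $L_k\sim\log(1/\theta_k)$, and eventually $L_k\ge\log(1/\theta_k)$. We may assume that $u_k$ converges. Put
$$d_k=u_k+\kappa_k(1-u_k)\quad\text{if }\lambda>0,\qquad d_0=d_1=d=\min\{1,u_0+u_1\}\quad\text{if }\lambda<0.$$
Finally, split $h=h_0+h_1$, where $h_k=\langle Z(k)\log(1/Z(k))\rangle$, and split $G=G_0+G_1$ in the same way.

We first bound the entropy of the arbitrary policy from below.

**Proposition 2.10.** *If $\lambda>0$, then $N_k/d_k\le(2+o(1))h_k$ for each active $k$. If $\lambda<0$, then eventually $d>0$, and $(N_0+N_1)/d\le(1+o(1))h$. In both cases $\varphi/d_k=o(h)$ for each active $k$.*

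*Proof.* For any sensor, the function $\mathbb E[x^+\log(1/x^+)]=x(\ell-D(x))$ is concave and non-negative. By Lemma 2.6, its value at $x=\varepsilon_k$ is at least $\varepsilon_kL_k(1-u_k)$. By (2.1), its value at $P_t(k)$ is at least $1-\zeta$ times this. Averaging gives
$$h_k\ge N_k.\tag{2.6}$$

For a second bound we follow the square of the surprisal. Write $\theta=\theta_k$, $s=s_\theta$, $\Lambda=s(0)$ and $F_k=u_kL_k$. Note that $\Lambda\le L_k$ and $\Lambda\sim L_k$. Put
$$S_k=\langle Z(k)\,s(Z(k))\rangle,\qquad Q_k=\langle Z(k)\,s(Z(k))^2\rangle,\qquad\Phi(x)=x\,s(x)\,(s(x)-F_k)_+ .$$
Then $S_k\le h_k$ and $Q_k\le L_kS_k$.

Lemma 2.8 and the trivial bound $\Delta\le\Lambda$ give $\Delta\le F_k$, so $\mathbb E_ks(x^+)\ge(s(x)-F_k)_+$. Apply Jensen's inequality to $r\mapsto r(r+F_k)$, multiply by $x$ and average. This gives
$$Q_k+F_kS_k\ge\langle\Phi(P(k))\rangle .$$

Next we account for the transition. The ratio $\Phi(x)/x$ is non-increasing. The slope of $\Phi$ is $\Lambda(\Lambda-F_k)_+$ on $[0,\theta]$, and is at least $-2\Lambda$ everywhere. In (2.1), $\zeta\le\theta/2$ implies $P_t(k)\le\theta$, since $\varepsilon_k=o(\theta)$. Hence
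$$\Phi(P_t(k))\ge(1-\kappa_k)\Phi(\zeta)+\varepsilon_k(1-\zeta)\Big[\Lambda(\Lambda-F_k)-(\Lambda^2+2\Lambda)\mathbf 1_{\{\zeta>\theta/2\}}\Big].$$
Since $H(\zeta)/(1-\zeta)$ is non-decreasing, (2.5) gives
$$\langle1-\zeta;\ \zeta>\theta/2\rangle\le h/H(\theta/2)=O(\pi_{1-k'}/L_k).$$
Combining the last three displays, we obtain
$$Q_k+F_kS_k\ge(1-\kappa_k)(Q_{k'}-F_kS_{k'})+L_kN_k-o(\varphi_kL_k^2).\tag{2.7}$$

Suppose $\lambda>0$, so that $k'=k$. Using $Q_k\le L_kS_k$ in (2.7) and dividing by $L_k$ gives
$$2d_kh_k\ge\big(2u_k+\kappa_k(1-u_k)\big)S_k\ge N_k-o(\varphi_kL_k).$$
If $\lim u_k<1$, the error term is $o(N_k)$, as required. If $u_k\to1$, then $d_k\to1$ and (2.6) suffices.

Suppose $\lambda<0$, so that $L_0\sim L_1\sim L:=\log(1/h)$. Add (2.7) over both states. The $Q$ terms cancel, apart from $\kappa_kQ_{k'}=O(\varphi Lh)$. The $S$ terms total at most $(F_0+F_1)(S_0+S_1)$. Dividing by $L$ gives
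$$(1+o(1))(u_0+u_1)h\ge N_0+N_1-o(\varphi L).$$
If $\lim(u_0+u_1)<1$, the error term is $o(N_0+N_1)$, which gives the bound and also $d>0$. Otherwise $d\to1$ and (2.6) suffices.

For the last claim, first let $\lambda>0$. If $\lim u_k>0$, the claim follows from $\varphi=o(h)$. If $u_k\to0$, then $N_k\sim\varphi L_k/2$, so $\varphi/d_k=O(h/L_k)$. For $\lambda<0$, argue in the same way with $u_0+u_1$ and $N_0+N_1$. ∎

We now bound the greedy entropy by the same quantities. Put $\rho=1+2/\sqrt3$.

**Proposition 2.11.** *Suppose $\varphi=o(h)$. Then $G\le(2+o(1))h$ if $\lambda>0$, and $G\le(\rho+o(1))h$ if $\lambda<0$.*

*Proof.* For $0<c<1$, put
$$g_k=\langle Z(k)s_c(Z(k))\rangle_{\rm g},\qquad\hat g_k=\langle P(k)s_c(P(k))\rangle_{\rm g}.$$
Let $x=P_t(k)$. By (2.1), we have both $s_c(x)\le s_c(\zeta)-\log(1-\kappa_k)$ and $s_c(x)\le\log(1/\max\{c,\varepsilon_k\})$. Multiply these by $(1-\kappa_k)\zeta$ and $\varepsilon_k(1-\zeta)$ respectively, add, and average. Since $-(1-\kappa_k)\log(1-\kappa_k)\le\kappa_k$, we obtain
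$$\hat g_k\le(1-\kappa_k)g_{k'}+\varphi_k\log\frac1{\max\{c,\varepsilon_k\}}+\varphi .\tag{2.8}$$
By Lemma 2.8, $\hat g_k\ge g_k$ for both states. If $k$ is active and $c\ge c_k$, then $x>c$ implies $\ell\le L_k$. Lemmas 2.6 and 2.8 then give
$$\hat g_k-g_k\ge u_k\big\langle(x-c)_+(\ell-1+x)\big\rangle_{\rm g}.\tag{2.9}$$

*Step 1: the greedy policy is rarely undecided.* Fix $\eta\in(0,1/2)$, and let $\mu=\langle1;\ \eta\le Z(0)\le1-\eta\rangle_{\rm g}$. We show that $\mu=o(h)$.

Take $c=\eta/4$. Summing (2.8) over both states gives $\sum_k(\hat g_k-g_k)=O(\varphi)$. If $Z_{t-1}(0)\in[\eta,1-\eta]$, then $x\in[\eta/2,1-\eta/2]$, where the integrand in (2.9) is bounded away from zero. So $u_k\mu=O(\varphi)$ for each active $k$. If $\lambda>0$, Markov's inequality also gives $\kappa_k\mu\le\kappa_k\pi_k/\eta=O(\varphi)$. In both cases $d_k\mu=O(\varphi)$ for active $k$, and Proposition 2.10 gives $\mu=o(h)$.

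*Step 2: two negligible terms.* Let $V=\langle P(0)P(1)\rangle_{\rm g}$. By (2.1),
$$V\le\varphi+\langle Z(0)Z(1)\rangle_{\rm g}\le\varphi+\mu+G/\log(1/\eta).$$
Next, $z\log(1/z)$ is at most $H(z)/\log(1/\eta)$ for $z>1-\eta$, and at most $2H(\eta)(1-z)$ for $z<\eta$. Hence
$$G_k\le G/\log(1/\eta)+\mu+2H(\eta)\pi_{1-k}.$$
Since $\eta$ is arbitrary, $V=o(G+h)$, and $G_k=o(G+h)$ if $k$ is inactive.

*Step 3: geometric decay.* For active $k$, take $c=c_k$, noting that $c_{k'}=c_k$. By (2.2) and (2.5), $G_k\le g_k+o(h)$. By (2.3) and (2.9),
$$g_k\le(1-u_k)\hat g_k+u_kR,\qquad R=V+\max_{j\text{ active}}c_j\log(1/c_j)\,\pi_{1-j}=o(G+h).\tag{2.10}$$

If $\lambda>0$, substituting (2.8) gives $g_k-R\le(1-d_k)(g_k-R)+N_k+\varphi$. By Proposition 2.10,
$$g_k\le R+(N_k+\varphi)/d_k\le2h_k+o(G+h).$$
Together with Step 2, this gives $G\le2h+o(G+h)$.

If $\lambda<0$, (2.8) and (2.10) give $g_k-R\le(1-u_k)(g_{1-k}-R)+N_k+\varphi$ for both $k$. Solving these two inequalities gives
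$$g_0+g_1\le2R+\sum_k(N_k+\varphi)\,\frac{2-u_{1-k}}{u_0+u_1-u_0u_1}.\tag{2.11}$$
For $u,v\in[0,1]$ with $u+v>0$, we have
$$u+v-uv\ge\min\{1,u+v\}\,(1-v+v^2).$$
To see this, write the left side as $(u+v)(1-v)+v^2$. Also, with $y=2-v$,
$$\frac{2-v}{1-v+v^2}=\frac1{y+3/y-3}\le\frac1{2\sqrt3-3}=\rho,\tag{2.12}$$
with equality at $v=2-\sqrt3$. So each fraction in (2.11) is at most $\rho/d$. Proposition 2.10 now gives $G\le\rho h+o(G+h)$. ∎

### 2.5 The Upper Bound

**Theorem 2.12.** *For every $\eta>0$ there is $\delta>0$ such that every two-state model with $H^*\le\delta$ satisfies*
$$H^{\rm g}\le\begin{cases}(2+\eta)\,H^*&\text{if }a+b\ge1,\\[2pt] \big(1+2/\sqrt3+\eta\big)\,H^*&\text{if }a+b<1.\end{cases}$$
*Moreover, there is an absolute constant $C$ such that $H^{\rm g}\le CH^*$ in every two-state model.*

*Proof.* If $H^*=0$, then $H^{\rm g}=0$ by Lemma 2.4. So if the first assertion fails for some $\eta$, it fails along a sequence of models with $0<H^*\to0$. Choose policies in these models with $h\sim H^*$ and $G\sim H^{\rm g}$. Along a subsequence, this contradicts Lemma 2.4, Proposition 2.9 or Proposition 2.11.

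For the second assertion, take the $\delta$ corresponding to $\eta=1/2$. Since $H^{\rm g}\le\log2$ always, $C=\max\{3,(\log2)/\delta\}$ suffices. ∎

## 3 Worst-Case Examples

### 3.1 Two Kinds of Sensor

Both two-state examples have a parameter $\varepsilon\to0$, with $\varepsilon_0=\varepsilon$, $\varepsilon_1\le\varepsilon$ and $\pi\to(\frac12,\frac12)$. Write $L=\log(1/\varepsilon)$. There are two sensors.

- The **revealing sensor** identifies state $k$ with a fixed probability $r_k<1$, and otherwise returns a blank.
- The **reporting sensor** outputs a state, and is wrong with probability $o(1)$. For $k\in\{0,0'\}$, it reports $1-k$ as $k$ with probability $\varepsilon^{\alpha_k}$, where $\alpha_k$ is fixed and $0<\alpha_k<r_k$.

**Lemma 3.1.** *Let $u=r_0$ and $v=r_{0'}$. If $H^*=O(\varepsilon L)$, then*
$$H^{\rm g}\ge\Big(\frac{(1-u)(2-v)}{u+v-uv}-o(1)\Big)\frac{\varepsilon L}2 .$$

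*Proof.* Suppose $k\in\{0,0'\}$ has predicted probability $x=O(\varepsilon)$. The revealing sensor leaves expected entropy $(1-r_k+o(1))x\ell$. A correct report of $k$ leaves surprisal at least $\ell-\alpha_kL-o(1)$. Since $\ell\ge L-O(1)$, the reporting sensor therefore leaves expected entropy at least $(1-\alpha_k-o(1))x\ell$. So for small $\varepsilon$, the greedy choice is the revealing sensor.

Fix $K$, and write $\zeta=Z(0')$. Theorem 2.12 gives $G=O(\varepsilon L)$, so
$$\langle1-\zeta;\ \zeta>K\varepsilon\rangle_{\rm g}\le G/H(K\varepsilon)\le C'/K+o(1),$$
where $C'$ does not depend on $K$. Slips into $0$ that start from $\zeta\le K\varepsilon$ therefore have frequency at least $\varepsilon(\frac12-C'/K-o(1))$.

After such a slip, the true state has predicted probability $O(\varepsilon)$. By (2.1), this persists through any fixed number of blanks and non-slip transitions, so the greedy policy keeps using the revealing sensor. The probability that the first $n$ observations are blank, with no further slip, tends to the product of the first $n$ terms of $1-u,\,1-v,\,1-u,\dots$. On this event, the surprisal of the true state after the $n$th observation is at least $L-O(1)$.

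For a given final time, these events are disjoint as $n$ varies. Also $\mathbb EH(Z_t)=\mathbb E\log(1/Z_t(X_t))$. Now sum over $1\le n\le n_0$, let $\varepsilon\to0$, and then let $K,n_0\to\infty$. The products sum to $(1-u)(2-v)/(u+v-uv)$. ∎

To bound $H^*$, we always use the reporting sensor, and condition only on the word $y$ formed by the last $n$ reports. With $\nu_j=\mathbb P(X_t=j,\ \text{the word is }y)$, this gives
$$H^*\le\sum_y(\nu_0+\nu_1)\,H\Big(\frac{\nu_0}{\nu_0+\nu_1}\Big).\tag{3.1}$$
In our examples each $\nu_j$ is zero or has the order of a power of $\varepsilon$. A word contributes $o(\varepsilon L)$ unless both exponents are at most $1$ and one is less than $1$. We call such a word **significant**. A word with $\nu_0\sim\varepsilon/2$ and $\nu_1$ of order $\varepsilon^\alpha$, where $\alpha<1$, contributes $(1-\alpha+o(1))\varepsilon L/2$.

### 3.2 Special Case

The special case of [11] has the two sensors
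$$M^{(0)}=\begin{bmatrix}1&0\\p&1-p\end{bmatrix},\qquad M^{(1)}=\begin{bmatrix}1-q&q\\0&1\end{bmatrix}.$$

**Theorem 3.2.** *Fix $\alpha\in(\frac13,\frac12)$, and take $a=b=1-\varepsilon$, $p=\varepsilon^\alpha$ and $q=\frac12$. As $\varepsilon\to0$, we have $H^*\to0$ and*
$$\liminf\frac{H^{\rm g}}{H^*}\ge\frac1{2-3\alpha}.$$
*Hence the constant $2$ in Theorem 2.12 is best possible, even in the special case.*

*Proof.* Sensor $1$ is revealing, with $r_0=\frac12$ and $r_1=0$. Sensor $0$ is reporting, with $\alpha_0=\alpha$.

Apply (3.1) with $n=3$. Words ending in $1$ have $\nu_0=0$. The word $000$ has $\nu_1=O(\varepsilon^{3\alpha})$, and the word $010$ has $\nu_0=O(\varepsilon^{1+\alpha})$. The remaining words $110$ and $100$ both have $\nu_0\sim\varepsilon/2$, with $\nu_1$ of order $\varepsilon^\alpha$ and $\varepsilon^{2\alpha}$ respectively. So
$$H^*\le(2-3\alpha+o(1))\,\varepsilon L/2 .$$
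Here $0'=0$, so Lemma 3.1 with $u=v=\frac12$ gives $H^{\rm g}\ge(1-o(1))\varepsilon L/2$. The last assertion follows by letting $\alpha\to\frac12$. ∎

The competing policy uses only sensor $0$. Removing sensor $1$ from the model would therefore almost halve the greedy entropy. For small $\varepsilon$ these parameters lie outside the range $[0.025,0.975]$ sampled in [11], so the example is consistent with the computations there.

### 3.3 Negative Autocorrelation

**Theorem 3.3.** *There is a sequence of two-state models with two sensors for which $H^*\to0$ and $H^{\rm g}/H^*\to1+2/\sqrt3$.*

*Proof.* Let $a=\varepsilon$ and $b=\varepsilon^2$, so that the chain alternates except at slips. Put $v_*=2-\sqrt3$. Take $\alpha_0=1-v_*$, $\alpha_1=v_*$ and $r_k=\alpha_k+\eta$, for a small fixed $\eta>0$.

Apply (3.1) with $n=8$. A state path producing a given word with exponent at most $1$ either has no slip, or has one slip $0\to0$ and no wrong report. In the second case its exponent is exactly $1$. The two slip-free paths disagree at every time, so for any word their exponents sum to at least $8v_*>2$.

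A significant word is therefore itself a path with one slip $0\to0$. It is also produced, with exponent less than $1$, by the slip-free path with the opposite final state. That path is wrongly reported at every time from the slip onwards. Two consecutive wrong reports already have exponent $\alpha_0+\alpha_1=1$, so the slip must occur at the last step.

This leaves one significant word, with $\nu_0\sim\varepsilon/2$ and $\nu_1$ of order $\varepsilon^{1-v_*}$. Hence $H^*\le(v_*+o(1))\varepsilon L/2$, and Lemma 3.1 gives
$$\liminf_{\varepsilon\to0}\frac{H^{\rm g}}{H^*}\ge\frac{(1-r_0)(2-r_1)}{v_*(r_0+r_1-r_0r_1)}.$$
As $\eta\to0$, the right side tends to $(2-v_*)/(1-v_*+v_*^2)$, which equals $\rho$ by (2.12). A diagonal sequence, together with Theorem 2.12, gives the result. ∎

### 3.4 Three States

With a third state, short-lived uncertainty can permanently distract the greedy policy from long-lived uncertainty.

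**Theorem 3.4.** *There are three-state models with two fixed sensors for which $H^{\rm g}=\log2$ and $H^*$ is arbitrarily small. Their chains are reversible and have non-negative eigenvalues.*

*Proof.* On the states $\{0,1,2\}$, take
$$T=\begin{bmatrix}\frac{1-\varepsilon}2&\frac{1-\varepsilon}2&\varepsilon\\[2pt] \frac{1-\varepsilon}2&\frac{1-\varepsilon}2&\varepsilon\\[2pt] \frac\varepsilon2&\frac\varepsilon2&1-\varepsilon\end{bmatrix},\qquad 0<\varepsilon<\tfrac14 .$$
This chain is reversible, with $\pi=(\frac14,\frac14,\frac12)$ and eigenvalues $1$, $1-2\varepsilon$ and $0$. Call $\{0,1\}$ and $\{2\}$ its *classes*. Sensor A outputs the state if it is $0$ or $1$, and a fair bit if it is $2$. Sensor B reveals the class with probability $\frac14$, and otherwise returns a blank.

From the prior $\pi$, sensor A leaves entropy $\log2$, and sensor B leaves expected entropy $\frac54\log2$. After sensor A, the next predicted state is again $\pi$. So the greedy policy uses A forever, and $H^{\rm g}=\log2$.

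Consider instead the policy that uses A when some class has predicted probability at most $\sqrt\varepsilon$, and B otherwise. The class and the output of A determine the state, so each use of A leaves expected entropy at most $H(\sqrt\varepsilon)$. Every predicted state gives equal mass to $0$ and $1$, so A does not change the class probabilities. Each revelation of the class is therefore followed by at least $\lfloor\varepsilon^{-1/2}\rfloor$ uses of A. Hence B is used with frequency at most $4/\lfloor\varepsilon^{-1/2}\rfloor$, and
$$H^*\le H(\sqrt\varepsilon)+\frac{4\log3}{\lfloor\varepsilon^{-1/2}\rfloor},$$
which tends to $0$ with $\varepsilon$. ∎

## 4 Conclusion and Future Work

The greedy policy has a universal performance guarantee for two-state chains, and none for three-state chains. For two states, the guarantee is weaker than the few per cent suggested by computation. When the chain can be tracked accurately, the worst factor is $2$, rising to $1+2/\sqrt3$ if negative autocorrelation is allowed.

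We have not computed the best constant $C$ in Theorem 2.12, which must also cover models whose optimal entropy is not small. We know only that it is finite and at least $1+2/\sqrt3$. The following questions remain open.

- Is the best constant equal to $1+2/\sqrt3$?
- Does $H^{\rm g}\le2H^*$ hold throughout the special case of [11]?
- For more than two states, does some comparably simple policy achieve a ratio bounded in terms of the number of states alone?
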